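# When regulation implies trajectory tracking for underactuated mechanical systems without velocity measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a frictionless underactuated mechanical system that can be exponentially regulated can also track all its bounded, smooth, feasible trajectories. For an arbitrary inertia matrix, we prove an alternative. Either every such trajectory can be tracked locally, at any exponential rate, from position measurements and under constant matched disturbances, or some trajectory admits no locally Lipschitz exponential tracker. For constant inertia and input matrices, we determine the dimensions in which regulation guarantees the first case. Regulation of all equilibria does so exactly when one degree of freedom is unactuated. Regulation under every constant load does so exactly when one degree of freedom is unactuated or there are three in total. With four degrees of freedom and two inputs, a uniformly convex potential can have a periodic trajectory from which arbitrarily small initial errors escape under every input. For a class with a translational symmetry, which includes the ball-on-wheel system, an explicit controller makes tracking global whenever it is locally possible for all these trajectories.

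**Keywords:** Underactuated systems, Port-Hamiltonian systems, Trajectory tracking, Contraction, Position feedback, Singular trajectories.

## 1. Introduction

Timed Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) achieves tracking by making the closed loop contractive, with the reference as one of its solutions (Yaghmaei and Yazdanpanah, 2017). Javanmardi et al. (2023) extend it to underactuated systems without velocity measurements and with constant matched disturbances. Their combined design assumes constant inertia and input matrices. It also needs a uniformly convex solution of the matching equations and gains that pass two eigenvalue tests. They observe that these matching equations can be reduced to those of regulation. This suggests a question that is independent of the design method: *if a mechanical system can be regulated, can it track every bounded feasible trajectory?*

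For fully actuated systems, global tracking by position feedback is known (Romero et al., 2015). For underactuated systems, the available results need further hypotheses. Gain scheduling passes from regulation to tracking for slowly varying references (Lawrence and Rugh, 1990). Transverse linearization requires controllability or stabilizability along the given motion (Shiriaev et al., 2010). Controllability of the linearization is generic for strongly accessible analytic systems (Sontag, 1992), but this leaves exceptional trajectories open. Control contraction metrics handle all trajectories, provided a metric is found (Manchester and Slotine, 2017). State-feedback trackers exist for feedforward systems and the cart–pendulum under conditions on the reference (Mazenc and Praly, 2000; Mazenc and Bowong, 2003). Output tracking through singularities of feedback linearization is studied by Tomlin and Sastry (1998) and Borisevich (2026). On the negative side, Lizárraga (2004) gives obstructions to stabilizing all trajectories with one continuous controller.

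We answer the question in every dimension for constant inertia and input matrices. Let $n$ be the number of degrees of freedom and $m<n$ the number of inputs. Section 2 defines three local properties of smooth frictionless systems: exponential regulation of every equilibrium (R), the same under every constant load (RL), and robust exponential tracking of every bounded smooth feasible trajectory by position feedback (T). The contributions are the following.

- For arbitrary inertia and input matrices, (T) holds if and only if no such trajectory is singular. If (T) fails, velocity measurements and knowledge of the disturbance do not help (Theorem 1).
- For constant inertia and input matrices, the implications are those in the table below (Theorems 2 and 3). The positive cases need no matching equation, convexity or slowness of the reference.
- Under an additional translational symmetry, (T) implies global tracking by an explicit controller (Theorem 4).
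- For non-constant inertia, (R) does not imply (T) even when $n=2$, although the cart–pendulum has property (T) (Propositions 4 and 5).

| Dimensions | (R) implies (T) | (RL) implies (T) |
|---|---|---|
| $n-m=1$ | yes | yes |
| $n=3,\ m=1$ | no | yes |
| $n\ge4,\ n-m\ge2$ | no | no |

To our knowledge, this classification is new. Several of the tools are classical. The sufficiency part of Theorem 1 combines limiting systems (Artstein, 1982), Gramian feedback (Cheng, 1979) and a high-gain observer (Khalil and Praly, 2014). Its converse adapts Russell's principle that stabilizability in both time directions gives controllability (Russell, 1978). Other borrowed ideas are credited where they are used.

Section 2 sets up the problem, and Section 3 characterizes (T). Sections 4 and 5 prove the positive and negative entries of the table. Section 6 gives the global design, Section 7 treats examples, and Section 8 concludes.

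**Notation:** Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean norm or its induced norm. For $N$ of full column rank, $N^\dagger=(N^\top N)^{-1}N^\top$. The positive constants $c,C$ may change from line to line.

## 2. Preliminaries

### 2.1 The class of mechanical systems

Consider
$$
\dot q=\nabla_pH,\qquad \dot p=-\nabla_qH+G(q)(u+d),\qquad H=\tfrac12p^\top M^{-1}(q)p+V(q). \tag{1}
$$
Here $q,p\in\mathbb R^n$, the data are smooth, $M\succ0$, and $G$ has rank $m$ with $1\le m<n$. The disturbance $d\in\mathbb R^m$ is constant and unknown. With $x=(q,v)$ and $N=M^{-1}G$, the system reads
$$
\dot q=v,\qquad \dot v=a(q,v)+N(q)(u+d),\qquad a(q,-v)=a(q,v). \tag{2}
$$

**Definition 1.** A *reference* is a smooth solution $(x^\star,u^\star)$ of (2) on $[0,\infty)$, with $d=0$, such that $x^\star$, $u^\star$ and each derivative of $u^\star$ are bounded. An *equilibrium* is a constant reference.

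### 2.2 Tracking and regulation

**Definition 2.** A smooth controller $\dot z=\alpha(t,q,z)$, $u=\beta(t,q,z)$ is a *robust tracker of rate* $\gamma>0$ for a reference if the following holds for every $d$. The closed loop $\dot X=F(t,X)$, $X=(x,z)$, has a solution $X^\star=(x^\star,z^\star)$, and there are $r>0$ and a bounded, uniformly positive definite $P(t)$ such that
$$
\dot P+P\,\partial_XF+(\partial_XF)^\top P\preceq-2\gamma P\qquad\text{for }|X-X^\star(t)|\le r. \tag{3}
$$

This is the contraction condition of Lohmiller and Slotine (1998). Solutions that start near $X^\star$ converge to it at rate $\gamma$. Nearness is also required of the controller state, which may contain an estimate of $d$. We compare the following properties.

- **(T)** Every reference has robust trackers of every rate.
- **(R)** Every equilibrium can be made locally exponentially stable by smooth state feedback, with $d=0$.
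- **(RL)** Property (R) holds with $V(q)$ replaced by $V(q)-F_0^\top q$, for every constant load $F_0\in\mathbb R^n$.

Let $(A(t),B(t))$ be the linearization of (2) along a reference, and put $\mathcal R=\operatorname{diag}(I,-I)$. At an equilibrium, $\mathcal RA\mathcal R=-A$ and $\mathcal RB=-B$. The uncontrollable eigenvalues are therefore symmetric about zero, and stabilizability is equivalent to controllability. Hence (R) says that the linearization at every equilibrium is controllable.

### 2.3 Singular references

**Definition 3.** A reference is *singular* if there is a nonzero $\lambda$ with
$$
\dot\lambda=-A^\top(t)\lambda,\qquad B^\top(t)\lambda(t)=0\qquad\text{for all }t\ge0. \tag{4}
$$

An equilibrium is singular exactly when its linearization is uncontrollable. We use three elementary facts.

*Limits.* Let $t_j\ge0$. By the Arzelà–Ascoli theorem, a subsequence of the shifts $(x^\star,u^\star)(t_j+\cdot)$ converges on compact intervals, with all derivatives, to a reference. We call it a *limit* of the original reference. If $t_j\to\infty$, the limit is defined and bounded on all of $\mathbb R$. Adjoint solutions normalized by $|\lambda_j(t_j)|=1$ converge, along a further subsequence, to a nonzero adjoint solution along the limit. In particular, limits of singular references are singular.

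*Reversal.* Suppose that $(x^\star,u^\star,\lambda)$ satisfies (2) and (4) on $\mathbb R$. Since $a$ is even in $v$, so does $(\mathcal Rx^\star(-t),u^\star(-t),\mathcal R\lambda(-t))$.

*Duality* (cf. van der Schaft, 1982). Let $G$ be constant and use the coordinates $(q,p)$. Then $(\delta q,\delta p)$ solves the variational equation with $\delta u=0$ exactly when $\lambda=(-\delta p,\delta q)$ solves the adjoint equation. Moreover, $B^\top\lambda=G^\top\delta q$. Thus a reference is singular exactly when it has a nonzero unforced variation with $G^\top\delta q\equiv0$.

## 3. An exact condition for robust tracking by position feedback

In this section, $M$ and $G$ may depend on $q$. We first show that singularity is the only obstruction to uniform controllability, and that it cannot be confined to stable modes.

**Lemma 1.**

(a) If a singular reference exists, then some reference has a solution of (4) with $|\lambda(t)|\le|\lambda(0)|=1$ for all $t\ge0$.

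(b) If no reference is singular, then for each reference there are $T,c>0$ such that all adjoint solutions satisfy
$$
\int_t^{t+T}|B^\top\lambda|^2\,ds\ge c|\lambda(t)|^2\qquad\text{for all }t\ge0. \tag{5}
$$

*Proof.* (a) Let $\lambda\ne0$ satisfy (4). If it is bounded, choose $t_j$ with $|\lambda(t_j)|\to\sup|\lambda|$ and take a normalized limit. Otherwise, let $t_j$ maximize $|\lambda|$ on $[0,j]$. Then $t_j\to\infty$, and a normalized limit satisfies $|\lambda(t)|\le|\lambda(0)|=1$ for $t\le0$. Its reversal has the required property.

(b) If the claim fails, there are times $t_j$ and adjoint solutions with $|\lambda_j(t_j)|=1$ and $\int_{t_j}^{t_j+j}|B^\top\lambda_j|^2\le1/j$. A limit is then singular. ∎

Consider the controller
$$
\begin{aligned}
\dot{\hat q}&=\hat v-3\ell(\hat q-q),\\
\dot{\hat v}&=a(q,\hat v)+N(q)(u+\hat d)-3\ell^2(\hat q-q),\\
\dot{\hat d}&=-\ell^3N^\dagger(q)(\hat q-q),
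\end{aligned} \tag{6}
$$
$$
u=u^\star-K(t)\begin{bmatrix}q-q^\star\\ \hat v-v^\star\end{bmatrix}-\hat d. \tag{7}
$$

**Theorem 1.** For system (1), the following statements are equivalent.

(i) No reference is singular.

(ii) Property (T) holds.

(iii) Let $d=0$. For every reference there are $T,C>0$ and $\kappa<1$ such that, for each sufficiently small $e_0=x(0)-x^\star(0)$, some input with $\sup_{[0,T]}|u-u^\star|\le C|e_0|$ gives $|x(T)-x^\star(T)|\le\kappa|e_0|$.

When they hold, the trackers can be taken of the form (6)–(7).

*Proof.* (i)⇒(ii). Fix a reference and $\gamma>0$, and put $\gamma'=\gamma+2$. Let $\Phi$ be the transition matrix of $A$. With $T$ from (5), define
$$
W(t)=\int_t^{t+T}e^{-2\gamma'(s-t)}\Phi(t,s)B(s)B^\top(s)\Phi^\top(t,s)\,ds,\qquad K=\tfrac12B^\top W^{-1}.
$$
By (5), $W$ is uniformly positive definite, and it is bounded. Differentiation gives
$$
\dot W\succeq AW+WA^\top+2\gamma'W-BB^\top .
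$$
Hence $e^\top W^{-1}e$ decays at rate $2\gamma'$ along $\dot e=(A-BK)e$.

Put $e=x-x^\star$ and $\xi=(\ell^2(\hat q-q),\ell(\hat v-v),\hat d-d)$. The closed-loop equations for $(e,\xi)$ do not contain $d$, and they vanish at the origin. Their linearization is block triangular, with bounded coefficients. Its diagonal blocks are $A-BK$ and $\ell E+\operatorname{diag}(0,\partial_va,0)$, where
$$
E(t)=\begin{bmatrix}-3I&I&0\\-3I&0&N\\-N^\dagger&0&0\end{bmatrix}.
$$
Splitting $\mathbb R^n$ into the range of $N$ and its orthogonal complement shows that $E$ has characteristic polynomial $(s+1)^{3m}(s^2+3s+3)^{n-m}$. Thus $E(t)$ stays in a compact set of Hurwitz matrices, and $\dot E$ is bounded. The solution $Q(t)$ of $QE+E^\top Q=-I$ is therefore bounded and uniformly positive definite, with bounded derivative. For large $\ell$, the form $\xi^\top Q\xi$ decays at rate $2\gamma'$ along the second block.

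For large $C$, the matrix $P=\operatorname{diag}(W^{-1},CQ)$ satisfies (3) at $(e,\xi)=0$ with rate $\gamma+1$. The second derivatives of the closed-loop field are bounded near the origin, uniformly in $t$. Hence (3) holds with rate $\gamma$ on a ball independent of $t$ and $d$.

(ii)⇒(iii). Start a tracker at $z^\star(0)$ and take $T$ large.

(iii)⇒(i). Suppose a singular reference exists. Apply (iii) to the reference of Lemma 1(a), with $e_0=\varepsilon\lambda(0)$. Gronwall's inequality gives $e=O(\varepsilon)$ on $[0,T]$. By (4), $\frac{d}{dt}\lambda^\top e=O(\varepsilon^2)$. Therefore
$$
|e(T)|\ge\lambda^\top(T)e(T)=\varepsilon+O(\varepsilon^2),
$$
which contradicts (iii). ∎

**Remark 1.** Condition (iii) holds whenever each reference has a locally Lipschitz exponential tracker, even one that uses the full state, the disturbance and the whole future reference. The gain $K$ above uses a preview of length $T$. Corollary 2 and Theorem 4 need no preview.

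Without disturbances, sensors on the unactuated coordinates are unnecessary too.

**Corollary 1.** Suppose that (T) holds, $G$ is constant and $d=0$. Then every reference can be tracked locally, at any exponential rate, by measuring only $G^\top q$.

*Proof.* Work in the coordinates $(q,p)$, and let $Y=[G^\top\ 0]$. By duality and (5),
$$
W_o(t)=\int_{t-T}^te^{-2\gamma'(t-s)}\Phi^\top(s,t)Y^\top Y\Phi(s,t)\,ds
$$
is uniformly positive definite for $t\ge T$. Put $K_o=\frac12W_o^{-1}Y^\top$, extended smoothly to $[0,T]$. Differentiating $W_o$ shows that solutions of $\dot e=(A-K_oY)e$ decay at rate $\gamma'$. Estimate the state by a copy of (1) with the injection $K_oG^\top(q-\hat q)$, and apply $u=u^\star-K(\hat x-x^\star)$. The linearized closed loop is triangular, with diagonal blocks $A-BK$ and $A-K_oY$. ∎

## 4. Tracking from regulation

We now turn to the class considered by Javanmardi et al. (2023).

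**Assumption 1.** Neither $M$ nor $G$ depends on $q$.

After linear changes of $q$ and $u$, we may take $M=I$ and $G=[0\ I]^\top$. Write $q=(q_u,q_a)\in\mathbb R^k\times\mathbb R^m$, where $k=n-m$. Then
$$
\ddot q_u=f(q):=-\nabla_{q_u}V,\qquad \ddot q_a=-\nabla_{q_a}V+u+d. \tag{8}
$$
Define $S=-\partial f/\partial q_u$, which is symmetric, and $L=-\partial f/\partial q_a$. By duality, a reference is singular exactly when
$$
\ddot\psi+S(q^\star)\psi=0,\qquad L^\top(q^\star)\psi=0 \tag{9}
$$
has a nonzero solution. The zeros of such a solution are isolated, since $\psi$ and $\dot\psi$ cannot vanish together.

Call a configuration, or the Hessian of $V$ there, *controllable* if no eigenvector of $S$ lies in $\ker L^\top$. This is an open condition on the Hessian. By (9), property (R) says that all zeros of $f$ are controllable. Every configuration is an equilibrium for some load, so (RL) says that all configurations are controllable.

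**Theorem 2.** Let Assumption 1 hold.

(a) If $n-m=1$, then (T) is equivalent to (R). Both hold exactly when $f$ and $\partial f/\partial q_a$ have no common zero.

(b) If $n=3$ and $m=1$, then (RL) implies (T).

*Proof.* (a) For $k=1$, a configuration is controllable exactly when $L\ne0$. This gives the stated form of (R). By Theorem 1, (T) implies (R).

Conversely, assume (R) and suppose that a reference is singular. Since the zeros of $\psi$ are isolated, (9) gives $L(q^\star(t))\equiv0$. The closure of the range of $q^\star$ is thus a compact connected subset of $\{L=0\}$. On it, $f$ has one sign and is bounded away from zero. By (8), $\dot q_u^\star$ is unbounded, a contradiction. Theorem 1 gives (T).

(b) Here $L(q)$ is a nowhere vanishing vector in $\mathbb R^2$. Since $\mathbb R^3$ is simply connected, there is a smooth $\omega:\mathbb R^3\to\mathbb R$ such that $\nu=(\cos\omega,\sin\omega)$ is orthogonal to $L$. By (RL), $\nu$ is never an eigenvector of $S$. Hence $\kappa=\det[\nu,S\nu]$ has a constant, nonzero sign.

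Along any singular reference, write $\psi=r\nu(q^\star)$ with $r$ scalar, and set $h=\det[\psi,\dot\psi]$. Then
$$
h=r^2\frac{d}{dt}\omega(q^\star),\qquad \dot h=-\kappa r^2 .
$$
The zeros of $r$ are isolated, so $h$ is strictly monotone. It therefore has a constant, nonzero sign for large $t$. Thus $\omega(q^\star(t))$ is eventually monotone. Being bounded, it converges.

Take a limit of the reference along $t_j\to\infty$. This limit is singular, and $\omega$ is constant along it. Its function $h$ is then identically zero, which contradicts strict monotonicity. Theorem 1 gives (T). ∎

In case (a), the gain can be made explicit. The construction is related to designs for persistently exciting input gains (Srikant and Akella, 2009).

**Corollary 2.** Suppose that Assumption 1 and (R) hold and $n-m=1$. For each reference and rate, $K(t)$ in (7) can be chosen as a function of $q^\star(t)$ and its first three derivatives.

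*Proof.* There are $T,\mu>0$ with $\int_t^{t+T}|L|^2\ge\mu$ for all $t$. Otherwise some limit would have $L\equiv0$ and be singular. In the linearization, put $e=\delta q_u$ and
$$
\Delta=\kappa|L|^2,\qquad y=(e,\dot e+\Delta e),\qquad z=\delta q_a-\kappa\big[2L^\top\dot e+(2\dot L^\top+\Delta L^\top)e\big].
$$
From $\ddot e=-Se-L\,\delta q_a$ we obtain
$$
\dot y=\left(\begin{bmatrix}0&1\\-S&0\end{bmatrix}-\Delta I\right)y-\begin{bmatrix}0\\Lz\end{bmatrix}.
$$
For $z=0$, solutions decay at a rate of at least $\kappa\mu/T-C$, with $C$ independent of the constant $\kappa>0$. The change of state to $(y,z,\dot z)$ is bounded and has a bounded inverse. Also, $\ddot z$ equals $\delta u$ plus a linear function of the state, whose coefficients involve at most three derivatives of $q^\star$.

Choose $\delta u$ so that $\ddot z+2\kappa\dot z+\kappa^2z=0$. Large $\kappa$ gives any decay rate. In the proof of Theorem 1, replace $W^{-1}$ by a quadratic Lyapunov matrix of this linear system. ∎

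## 5. Counterexamples in the remaining dimensions

To refute an implication from (RL), we need a potential whose Hessian is controllable on all of $\mathbb R^n$. The following lemma reduces this to a calculation along the reference. It is a special case of Gromov's local flexibility lemma (see Bär and Hanke, 2022), and we include a proof.

**Lemma 2.** Let $\mathcal O$ be an open set of symmetric matrices, $V_0$ a quadratic form, and $\Gamma\subset\mathbb R^n$ a nonempty compact set. Let $Z_\tau(q)$ be smooth for $\tau\in[0,1]$ and $q$ near $\Gamma$, with $Z_0=0$. Suppose that, on $\Gamma$ and for all $\tau$,
$$
Z_\tau=0,\qquad\nabla Z_\tau=0,\qquad\nabla^2(V_0+Z_\tau)\in\mathcal O .
$$
Then there is a smooth $V$ with $\nabla^2V\in\mathcal O$ everywhere, equal to $V_0+Z_1$ near $\Gamma$ and to $V_0$ outside a compact set.

*Proof.* Let $\varrho$ be a regularized distance to $\Gamma$ (Stein, 1970, Ch. VI, Theorem 2). It is smooth off $\Gamma$ and comparable to the distance, with $|\nabla\varrho|\le C$ and $|\nabla^2\varrho|\le C/\varrho$. Take a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\delta>0$, set
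$$
\tau(q)=\vartheta(-\delta\log\varrho(q)),\qquad V(q)=V_0(q)+Z_{\tau(q)}(q).
$$
Then $\tau=1$ near $\Gamma$, and $\tau=0$ where $\varrho\ge e^{-1/\delta}$. Moreover, $\nabla\tau=O(\delta/\varrho)$ and $\nabla^2\tau=O(\delta/\varrho^2)$. The functions $\partial_\tau Z$ and $\partial_\tau^2Z$ are $O(\varrho^2)$, and $\nabla\partial_\tau Z=O(\varrho)$. Hence
$$
\nabla^2V(q)=\nabla^2V_0+(\nabla^2Z_\tau)(q)\big|_{\tau=\tau(q)}+O(\delta).
$$
As $\delta\to0$, these matrices approach, uniformly in $q$, the compact subset of $\mathcal O$ formed by the Hessians in the hypothesis. ∎

### 5.1 Three degrees of freedom and one input

**Proposition 1.** For $(n,m)=(3,1)$, there is a system (8) with bounded Hessian that satisfies (R) and has a singular $2\pi$-periodic reference.

*Proof.* Let $h(q_1,q_2)$ be smooth, supported in the disc of radius $1/2$ about the origin, and equal to $q_1+q_2$ near the origin. Take
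$$
V=\tfrac12q_1^2+2q_2^2+\tfrac12q_3^2+\varepsilon\,h(q_1,q_2)\tanh q_3 .
$$
Every equilibrium has $|(q_1,q_2)|\le C\varepsilon$. For small $\varepsilon>0$, it therefore has $S=\operatorname{diag}(1,4)$ and $L=\varepsilon\operatorname{sech}^2(q_3)\,(1,1)^\top$, and is controllable. The reference $q^\star=(\cos t,\cos2t,0)$, $u^\star=0$ satisfies $|q_u^\star|^2\ge7/16$. Thus $L\equiv0$ along it. ∎

### 5.2 Four degrees of freedom and one input

**Proposition 2.** For $(n,m)=(4,1)$, there is a system (8), with $V$ quadratic outside a compact set, that satisfies (RL) and has a singular $2\pi$-periodic reference.

*Proof.* Write $s=q_1$, and define the following functions of $s$:
$$
\chi=2s-\tfrac12s^2,\qquad \nu=1+2s-2s^2,\qquad g=\chi+\nu,\qquad h=e^s\nu-2s .
$$
For $0\le s\le1$, we have $\nu\ge1$ and $e^s>2s$. For $s\le0$, we have $h=e^s+2s\,(e^s(1-s)-1)\ge e^s$. Thus $h>0$ on $[-1,1]$.

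Put $c_\tau=1-\tau+\tau h-\tau ge^{\tau s}$ and
$$
V_\tau=\tfrac12q_1^2-\tfrac12q_2^2+\tau\varepsilon g\,q_2q_3-\tfrac12\tau\varepsilon^2g\chi\,q_3^2+q_4\big(q_1+e^{\tau s}q_2+\varepsilon c_\tau q_3\big).
$$
The function $V_0$ is quadratic. The difference $Z_\tau=V_\tau-V_0$ and its gradient vanish on the segment $\Gamma=[-1,1]\times\{0\}$. On $\Gamma$,
$$
S=\begin{bmatrix}1&0&0\\0&-1&\tau\varepsilon g\\0&\tau\varepsilon g&-\tau\varepsilon^2g\chi\end{bmatrix},\qquad L=\begin{bmatrix}1\\e^{\tau s}\\\varepsilon c_\tau\end{bmatrix}.
$$
For small $\varepsilon>0$, uniformly in $s$ and $\tau$, the eigenvalues of $S$ are simple. Its eigenvectors are
$$
(1,0,0),\qquad(0,1,O(\varepsilon)),\qquad(0,\tau\varepsilon g+O(\varepsilon^3),1).
$$
Their inner products with $L$ are
$$
1,\qquad e^{\tau s}+O(\varepsilon^2),\qquad\varepsilon(1-\tau+\tau h)+O(\varepsilon^3),
$$
and all three are positive. Fix such an $\varepsilon$. Lemma 2, applied to the set of controllable Hessians, gives a potential that satisfies (RL) and equals $V_1$ near $\Gamma$.

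The pair $q^\star=(\cos t,0,0,0)$, $u^\star=\cos t$ is a reference. Along it, $\ddot s=-s$ and $\ddot\chi=-\nu=\chi-g$. Hence
$$
\psi=(2\varepsilon s,\ \varepsilon\chi,\ 1)
$$
satisfies $\ddot\psi+S\psi=0$ at $\tau=1$. Since $c_1=-2s-e^s\chi$, it also satisfies $L^\top\psi=0$. ∎

### 5.3 Four degrees of freedom and two inputs

The next obstruction applies to all inputs, regardless of their size.

**Proposition 3.** For $(n,m)=(4,2)$, there is a system (8) with the following properties.

(a) It satisfies (RL), and $cI\preceq\nabla^2V\preceq CI$ on $\mathbb R^4$.

(b) It has a $2\pi$-periodic reference, a neighborhood $\mathcal U$ of its orbit in the state space, and initial states arbitrarily close to $x^\star(0)$ from which the solution leaves $\mathcal U$ for every locally integrable input.

*Proof.* Let $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. Near the circle $\Gamma=\{(e_\theta,-e_\theta)\}$, introduce coordinates $(\theta,\rho,y,w)$ by
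$$
q_u=(1+\rho)e_\theta,\qquad q_a=(y-1)e_\theta+(w+4\rho)e_\theta^\perp .
$$
Set $Z_\tau=\tau Z$, where
$$
V_0=|q_u|^2+q_u^\top q_a+\tfrac\kappa2|q_a|^2,\qquad Z=-\rho\left(\tfrac{85}8\rho+y+4w+4\rho^2+12y^2+12w^2\right).
$$
On $\Gamma$, express variations in the frame $(e_\theta,e_\theta^\perp)$. Then $\delta\rho=\delta q_{u1}$, $\delta y=\delta q_{a1}$ and $\delta w=\delta q_{a2}+\delta q_{u2}-4\delta q_{u1}$. The Hessian of $V_0+Z_\tau$ therefore has the blocks
$$
S_\tau=\begin{bmatrix}2+\frac{43}4\tau&-4\tau\\-4\tau&2\end{bmatrix},\qquad L_\tau=\begin{bmatrix}1-\tau&-4\tau\\0&1\end{bmatrix},
$$
and its actuated block is $\kappa I$.

For $\tau<1$, the matrix $L_\tau$ is invertible. The kernel of $L_1^\top$ is spanned by $(1,4)$, whose image under $S_1$ is $(-13/4,4)$. Thus all these Hessians are controllable. Since $S_0$ and $S_1$ are positive definite, all the Hessians are positive definite for large $\kappa$. Lemma 2, applied to the positive definite controllable Hessians, gives (a), with $V=V_0+Z$ near $\Gamma$.

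The pair $q^\star=(e_t,-e_t)$, $u^\star=(2-\kappa)e_t$ is a reference. Put $l=(1+\rho)^2\dot\theta-1$. In polar coordinates, the unactuated equations are
$$
\ddot\rho=\frac{(1+l)^2}{(1+\rho)^3}-D_\rho V,\qquad \dot l=-D_\theta V,
$$
where the derivatives are taken at fixed $q_a$. On functions of $(\rho,y,w)$, they are
$$
D_\rho=\partial_\rho-4\partial_w,\qquad D_\theta=(w+4\rho)\partial_y+(1-y)\partial_w .
$$
Up to a function of $q_a$, we have $V=(1+\rho)^2+(1+\rho)(y-1)+Z$. Writing $O_3$ for terms of third order in $(\rho,l,y,w)$, we obtain
$$
\begin{aligned}
\ddot\rho&=2l+\tfrac14\rho+4w+l^2-6l\rho+18\rho^2+12y^2+12w^2-96\rho w+O_3,\\
\dot l&=-w-4\rho y+24\rho w+O_3 .
\end{aligned}
$$
Consequently, $\Lambda=\dot\rho+\frac12\rho+4l$ satisfies
$$
\dot\Lambda=\tfrac12\Lambda+(l-3\rho)^2+9\rho^2-16\rho y+12y^2+12w^2+O_3 .
$$
The quadratic form is positive definite, and the input does not appear. Hence $\dot\Lambda\ge\Lambda/2$ on a bounded neighborhood $\mathcal U$ of the orbit, for every input. Every solution with $\Lambda(0)>0$ leaves $\mathcal U$. An arbitrarily small positive $\dot\rho(0)$ gives such an initial state. ∎

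**Remark 2.** In this example, $M_d=M$ and $V_d=V$ solve the IDA-PBC matching equations for regulation, with uniformly convex energy and bounded Hessian. These properties, even together with controllability at every configuration, do not ensure that tracking is possible.

### 5.4 The classification

**Theorem 3.** Fix $1\le m<n$, and consider all systems of these dimensions that satisfy Assumption 1.

(a) Property (R) implies (T) for all of them if and only if $n-m=1$.

(b) Property (RL) implies (T) for all of them if and only if $n-m=1$ or $n=3$.

(c) If $m\ge2$ and $n-m\ge2$, one of them has both properties of Proposition 3, with $\mathbb R^n$ in place of $\mathbb R^4$.

*Proof.* Theorem 2 gives the positive statements. It remains to add coordinates to the examples of Propositions 1–3.

To add an actuated coordinate $q'$, add $\frac12q'^2$ to $V$. To add an unactuated coordinate $q'$, add $\frac12\omega^2(q'-q_{a1})^2$, where $\omega$ is irrational and $\omega^2>\sup|S|$. In the second case, the new matrix $S$ is $\operatorname{diag}(S,\omega^2)$, and the new row of $L$ is nonzero.

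In both cases, a configuration is controllable exactly when its projection is, and equilibria project to equilibria. Thus (R) and (RL) are preserved. Boundedness and uniform positivity of the Hessian are preserved too.

A $2\pi$-periodic reference lifts to a $2\pi$-periodic reference, because the added oscillator is nonresonant. Solutions of (9) lift by appending a zero where needed. Finally, every solution of the enlarged system projects to a solution of the original one for some input, so Proposition 3(b) persists.

Starting from $(k,m)=(2,1)$ gives all cases needed in (a). Starting from $(k,m)=(3,1)$ and $(2,2)$ gives those needed in (b) and (c). ∎

## 6. Global robust tracking by position feedback

The preceding trackers are local. We now make tracking global when the unactuated force depends only on coordinates that the input can steer directly.

**Assumption 2.** In (8), $f(q)=\varphi(\eta)$, where $\eta=q_a-\Sigma q_u$ and $\Sigma\in\mathbb R^{m\times k}$ is constant.

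No growth condition is imposed on $\varphi$. Put
$$
e=q_u-q_u^\star,\qquad b(t)=\frac{\partial\varphi}{\partial\eta}(\eta^\star(t)),\qquad\sigma(s)=\frac{s}{\sqrt{1+|s|^2}} .
$$
Use the observer (6), with any $\ell>0$, together with
$$
\begin{aligned}
&\ddot\zeta+2\dot\zeta+\zeta=\sigma\big(\hat v_u-\dot q_u^\star+\varepsilon^2\sigma(e)\big),\qquad\eta_c=\eta^\star-\varepsilon b^\top\zeta,\\
&u=\nabla_{q_a}V+\Sigma\varphi(\eta)-\hat d+\ddot\eta_c-2(\hat v_a-\Sigma\hat v_u-\dot\eta_c)-(\eta-\eta_c).
\end{aligned} \tag{10}
$$
This controller uses only $q$ and the current values of $q^\star,\dot q^\star,\ddot q^\star$. It combines nested saturations (Teel, 1992) with a Lyapunov construction for persistently exciting gains (Malisoff and Mazenc, 2009). The closest state-feedback design is that of Mazenc and Praly (2000). Here, the required excitation is proved for every reference.

**Theorem 4.** Let Assumptions 1 and 2 and property (T) hold. For $n-m=1$, the last condition means that $\varphi$ and its gradient have no common zero. Fix a reference, and let $\varepsilon>0$ be sufficiently small. Then, for every $d$ and every initial state of the plant and controller, the solution of (6), (8), (10) exists for all $t\ge0$ and
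$$
(x-x^\star,\ \hat q-q,\ \hat v-v,\ \hat d-d,\ \zeta,\ \dot\zeta)\to0 .
$$
The origin of these error coordinates is uniformly locally exponentially stable.

*Proof.* Constants below are independent of $\varepsilon\in(0,1]$, of $d$ and of the initial state.

*Step 1: excitation.* Put $D=bb^\top$. There are $T,\mu>0$ such that
$$
\bar D(t):=\int_t^{t+T}D\,d\tau\succeq\mu I\qquad\text{for all }t\ge0 .
$$
Otherwise, some limit of the reference and some constant unit vector $\psi$ would satisfy $b^\top\psi\equiv0$. Here $L=-b$ and $S=b\Sigma=\Sigma^\top b^\top$. Thus $\psi$ would solve (9), contradicting (T).

*Step 2: cascade structure.* The observer error obeys a linear, time-invariant, Hurwitz equation. The variable $z=\eta-\eta_c$ satisfies
$$
\ddot z+2\dot z+z=-(\hat d-d)-2\big[(\hat v_a-v_a)-\Sigma(\hat v_u-v_u)\big].
$$
Hence $\xi=(\hat q-q,\hat v-v,\hat d-d,z,\dot z)$ also obeys a Hurwitz linear equation. Furthermore,
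$$
\ddot e=\varphi(\eta^\star-\varepsilon b^\top\zeta+z)-\varphi(\eta^\star). \tag{11}
$$
The filter has impulse response $te^{-t}$ and an input of norm below one. Its state is therefore bounded, with $\limsup|\zeta|\le1$. By (11), solutions exist for all $t\ge0$.

Put $s=\dot e+\varepsilon^2\sigma(e)$ and $\chi=(\zeta-\sigma(s),\dot\zeta)$. When $|\zeta|\le2$ and $|\xi|\le1$, Taylor expansion of (11) gives
$$
\begin{aligned}
\dot e&=s-\varepsilon^2\sigma(e),\\
\dot s&=-\varepsilon D\sigma(s)+r,\qquad |r|\le C\big(\varepsilon|\chi|+\varepsilon^2|s|+\varepsilon^4|\sigma(e)|+|\xi|\big),\\
\dot\chi&=A_0\chi-(\sigma'(s)\dot s,\,0)+O(|\xi|),\qquad A_0=\begin{bmatrix}0&I\\-I&-2I\end{bmatrix}.
\end{aligned} \tag{12}
$$

*Step 3: entry into a region of bounded velocity.* Eventually, $|\zeta|\le2$ and $|\xi|\le\varepsilon^2$. Then $\ddot e=O(\varepsilon)$ and $|\dot s|\le C\varepsilon+\varepsilon^2|s|$. Since $|\sigma'(s)|\le(1+|s|^2)^{-1/2}$, we have $\sigma'(s)\dot s=O(\varepsilon)$. Hence eventually $\chi=O(\varepsilon)$, and (11) becomes
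$$
\ddot e=-\varepsilon D\sigma(\dot e)+O(\varepsilon^2).
$$
The velocity $\dot e$ changes by $O(\varepsilon)$ over a window of length $T$. Integrating over that window gives, for small $\varepsilon$,
$$
|\dot e(t+T)|\le|\dot e(t)|-\varepsilon\mu|\sigma(\dot e(t))|+C\varepsilon^2 .
$$
While $|\dot e|\ge1/2$, this is a decrease by a fixed amount per window. Thus eventually $|\dot e|\le1$ and $|s|\le2$.

*Step 4: convergence.* The bounded matrix
$$
\Pi(t)=-\frac1T\int_t^{t+T}(t+T-\tau)D(\tau)\,d\tau
$$
satisfies $\dot\Pi=D-\bar D/T$. Let $Q_0A_0+A_0^\top Q_0=-I$, and define
$$
\mathcal V=\tfrac12|s|^2+\varepsilon s^\top\Pi\sigma(s)+\chi^\top Q_0\chi+\varepsilon^4\big(\sqrt{1+|e|^2}-1\big).
$$
For small $\varepsilon$, this function is positive definite and proper in $(e,s,\chi)$, uniformly in $t$. On the region $|s|\le2$, $|\zeta|\le2$, $|\xi|\le1$, equations (12) give
$$
\dot{\mathcal V}\le-c\varepsilon|s|^2-|\chi|^2-\varepsilon^6|\sigma(e)|^2+C\Big[(|s|+|\chi|)(|r|+|\xi|)+\varepsilon^2|s|^2+\varepsilon|s||\chi|+\varepsilon^4|s||\sigma(e)|\Big].
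$$
Set $Y=(\varepsilon^{1/2}|s|,\ |\chi|,\ \varepsilon^3|\sigma(e)|)$. Then $|r|\le C(\varepsilon|Y|+|\xi|)$, so
$$
\dot{\mathcal V}\le-(c-C\varepsilon^{1/2})|Y|^2+C\varepsilon^{-1/2}|Y||\xi| .
$$
Fix $\varepsilon$ small, and add to $\mathcal V$ a large multiple of a quadratic Lyapunov function for $\xi$. The sum has a uniformly negative definite derivative on this region. Every solution eventually stays in the region, so $(e,s,\chi,\xi)\to0$.

Near the origin, the sum and its derivative have quadratic bounds, which gives uniform exponential stability. The claims in the original coordinates follow from $\eta-\eta^\star=z-\varepsilon b^\top\zeta$. ∎

**Remark 3.** Suppose that $M$, $G$ and $\nabla V$ are invariant under a group of translations of $q$. Theorems 1, 2(a) and 4 remain true if references are only required to have $q^\star$ bounded modulo that group. In the proofs, each shifted reference is translated back before a limit is taken. This covers links or wheels that rotate indefinitely.

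## 7. Examples

### 7.1 The ball-on-wheel system

The example of Javanmardi et al. (2023) has constant $M$, input matrix $G=[0,1]^\top$, and unactuated equation
$$
m_1\ddot q_1+m_2\ddot q_2=m_4\sin q_1,\qquad m_2m_4\ne0 .
$$
In (8), $q_u$ is proportional to $m_1q_1+m_2q_2$, and $q_a$ to $q_2$. Assumption 2 holds with $\eta$ proportional to $q_1$ and $\varphi$ proportional to $\sin q_1$. Since sine and cosine have no common zero, Theorem 4 applies. Every reference can thus be tracked from every initial state, without velocity measurements and for every constant $d$. The inertia wheel pendulum has the same form.

Their simulation uses $q_1^\star=2.5\sin4t$. This signal crosses $|q_1|=\pi/2$, where the frozen linearization is uncontrollable and the Hessian of their shaped potential is singular. It therefore lies outside their convexity condition, but is covered by Theorem 4 and Remark 3.

### 7.2 Systems with non-constant inertia

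Take $G=[0,1]^\top$, $V=V(q_1)$, and
$$
M=\begin{bmatrix}1&b(q_1)\\b(q_1)&m_0\end{bmatrix},
$$
where $m_0>b^2$ is constant. The unactuated equation is $\ddot q_1+b\ddot q_2+V'=0$. By duality, a reference is singular exactly when there is a nonzero scalar $\psi$ with
$$
\ddot\psi+(b'\ddot q_2^\star+V'')\psi=0,\qquad\frac{d^2}{dt^2}(b\psi)=0. \tag{13}
$$
Whenever $b\psi$ is constant, the unactuated equation gives
$$
\frac d{dt}\big(\dot\psi\,\dot q_1^\star+\psi V'\big)=\dot q_1^\star\big[\ddot\psi+(b'\ddot q_2^\star+V'')\psi\big]. \tag{14}
$$

**Proposition 4.** If $bV''-b'V'$ vanishes nowhere, then (T) holds.

*Proof.* Otherwise, Lemma 1(a) gives a reference with a bounded nonzero solution of (13). Then $b\psi$ is constant.

If the constant is zero, then $b(q_1^\star)\equiv0$. The hypothesis gives $b'V'\ne0$ at the zeros of $b$. Thus $q_1^\star$ is constant and $V'(q_1^\star)\ne0$, which contradicts the unactuated equation.

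We may therefore take $b\psi=1$. By (14), $\dot\psi\dot q_1^\star+V'/b$ is constant. The function $V'/b$ is strictly monotone on the range of $q_1^\star$. Hence $\dot q_1^\star$ can vanish at only one value of $q_1^\star$. A bounded function without a limit has local extrema at different values, so $q_1^\star$ converges.

Along a limit with $t_j\to\infty$, both $q_1^\star$ and $\psi=1/b$ are constant, and $\ddot q_2^\star=-V'/b$. Equation (13) then gives $bV''-b'V'=0$, a contradiction. ∎

For the normalized cart–pendulum, $b=b_0\cos q_1$ and $V=V_0\cos q_1$, with nonzero constants $b_0,V_0$. Then $bV''-b'V'=-b_0V_0$. Every reference therefore has robust trackers of every rate, including references that cross the horizontal. When $d=0$, Corollary 1 shows that the cart position is the only measurement needed.

The last example shows that Theorem 2(a) cannot be extended to arbitrary inertia matrices.

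**Proposition 5.** There is an analytic system of this form that satisfies (R) and has a singular periodic reference.

*Proof.* Put $g(s)=e^s(1-s^2)$ and
$$
E_0=\frac1\pi\int_0^{2\pi}g(\sin t)\,dt=\frac1\pi\int_0^{2\pi}\cosh(\sin t)\cos^2t\,dt .
$$
Since $1\le\cosh s\le1+0.6s^2$ on $[-1,1]$, we have $1\le E_0\le1.15$. The function $g$ has two critical values. One is negative, and the other is at least $g(1/2)>1.2$. Thus $E_0$ is a regular value of $g$.

Take $m_0=2$, $b(s)=1/(1+e^s)$ and $V'=b\,(E_0-g)$. At each equilibrium, $bV''\ne0$. So (13) has no nonzero solution there, and (R) holds.

Let $q_1^\star=\sin t$ and $\psi=1/b(q_1^\star)$, so that $\dot\psi\dot q_1^\star=g(q_1^\star)$. The unactuated equation requires
$$
\ddot q_2^\star=-\psi\ddot q_1^\star+g(q_1^\star)-E_0 .
$$
Integration by parts shows that the right-hand side has mean zero. Hence $q_2^\star$ can be chosen periodic. Finally, $\dot\psi\dot q_1^\star+\psi V'=E_0$, so (14) and continuity give (13). ∎

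## 8. Conclusion

For smooth frictionless mechanical systems, singular references are the only obstruction to local exponential tracking of all references. In their absence, position feedback achieves any rate and rejects constant matched disturbances. For constant inertia and input matrices, regulation excludes this obstruction in general only when one degree of freedom is unactuated. Regulation under all constant loads adds exactly one case, that of three degrees of freedom and one input. Global tracking has been proved only under Assumption 2, and a characterization of it for general potentials is not obtained here.

## References

Artstein, Z. (1982). Uniform controllability via the limiting systems. *Applied Mathematics and Optimization*, 9.

Bär, C. and Hanke, B. (2022). Local flexibility for open partial differential relations. *Communications on Pure and Applied Mathematics*, 75.

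Borisevich, A. (2026). Tracking through decoupling singularities: A singularity-robust homotopy-continuation extension of feedback linearization. arXiv:2607.10436.

Cheng, V.H.L. (1979). A direct way to stabilize continuous-time and discrete-time linear time-varying systems. *IEEE Transactions on Automatic Control*, 24.

Javanmardi, N., Borja, P., Yazdanpanah, M.J., and Scherpen, J.M.A. (2023). Robust trajectory tracking for underactuated mechanical systems without velocity measurements. arXiv:2304.09910.

Khalil, H.K. and Praly, L. (2014). High-gain observers in nonlinear feedback control. *International Journal of Robust and Nonlinear Control*, 24.

Lawrence, D.A. and Rugh, W.J. (1990). On a stability theorem for nonlinear systems with slowly varying inputs. *IEEE Transactions on Automatic Control*, 35.

Lizárraga, D.A. (2004). Obstructions to the existence of universal stabilizers for smooth control systems. *Mathematics of Control, Signals, and Systems*, 16.

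Lohmiller, W. and Slotine, J.-J.E. (1998). On contraction analysis for non-linear systems. *Automatica*, 34.

Malisoff, M. and Mazenc, F. (2009). *Constructions of Strict Lyapunov Functions*. Springer.

Manchester, I.R. and Slotine, J.-J.E. (2017). Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design. *IEEE Transactions on Automatic Control*, 62.

Mazenc, F. and Bowong, S. (2003). Tracking trajectories of the cart-pendulum system. *Automatica*, 39.

Mazenc, F. and Praly, L. (2000). Asymptotic tracking of a reference state for systems with a feedforward structure. *Automatica*, 36.

Romero, J.G., Ortega, R., and Sarras, I. (2015). A globally exponentially stable tracking controller for mechanical systems using position feedback. *IEEE Transactions on Automatic Control*, 60.

Russell, D.L. (1978). Controllability and stabilizability theory for linear partial differential equations: Recent progress and open questions. *SIAM Review*, 20.

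Shiriaev, A.S., Freidovich, L.B., and Gusev, S.V. (2010). Transverse linearization for controlled mechanical systems with several passive degrees of freedom. *IEEE Transactions on Automatic Control*, 55.

Sontag, E.D. (1992). Universal nonsingular controls. *Systems & Control Letters*, 19.

Srikant, S. and Akella, M.R. (2009). Persistence filter-based control for systems with time-varying control gains. *Systems & Control Letters*, 58.

Stein, E.M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Teel, A.R. (1992). Global stabilization and restricted tracking for multiple integrators with bounded controls. *Systems & Control Letters*, 18.

Tomlin, C.J. and Sastry, S.S. (1998). Switching through singularities. *Systems & Control Letters*, 35.

van der Schaft, A.J. (1982). Controllability and observability for affine nonlinear Hamiltonian systems. *IEEE Transactions on Automatic Control*, 27.

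Yaghmaei, A. and Yazdanpanah, M.J. (2017). Trajectory tracking for a class of contractive port Hamiltonian systems. *Automatica*, 83.
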